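\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbb{I}}

\title{Minimax Rates for Long Memory Processes:\\ The Role of Irregular Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical semiparametric rate for the long memory parameter is $n^{-\beta/(2\beta+1)}$, where $\beta$ is the smoothness of the short memory spectrum at the origin. We show that common non-Gaussian distributions allow a polynomially faster rate, and we find its exponent. We consider linear processes whose Wold innovations are i.i.d., with a piecewise smooth, rapidly decaying density that has a singularity of order $\alpha\in(0,2)$. Examples are the exponential and uniform densities ($\alpha=1$) and the gamma density with shape $\alpha$. If the short memory log-spectrum has H\"older smoothness $s>1/2$ globally and $\beta\ge s$ at the origin, the minimax rate is $n^{-\kappa+o(1)}$, where
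\[
\kappa=\frac{\beta}{2\beta+1}\cdot\frac{2s+1}{\alpha s+1}.
\]
The upper bound uses no knowledge of the density or of $\alpha$, and it covers long memory, antipersistence and nonstationarity. The lower bound holds for every $s>0$, even if the density is known. It implies that no polynomial gain is possible when the spectrum is only assumed to be smooth at the origin.
\end{abstract}

\noindent{\it Keywords:} non-Gaussian long memory processes, irregular models, minimax rates, cepstrum, log-periodogram

\section{Introduction}
\label{sec:intro}

Many series in hydrology, climate science and finance have correlations that decay like a power of the lag. The usual description of this behavior is a spectral density
\[
f(\lambda)=|1-e^{-i\lambda}|^{-2d}f^*(\lambda),
\]
where $d$ is the long memory parameter and $f^*$ describes the short memory. In the semiparametric problem $f^*$ is an unknown function, and $d$ has to be estimated from a sample $x_1,\dots,x_n$.

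Most methods start from the periodogram $(2\pi n)^{-1}|\sum_t x_te^{-it\lambda}|^2$ at low frequencies. The main examples are log-periodogram regression \citep{gph,rob95a} and the local Whittle estimator \citep{rob95b}. When $f^*$ has smoothness $\beta\le2$ at the origin, \citet{grs} prove that $n^{-\beta/(2\beta+1)}$ is the optimal rate for Gaussian series. \citet{as04} treat larger $\beta$, and \citet{ims} treat globally smooth $f^*$.

Much subsequent work has aimed at removing Gaussianity. \citet{velasco} obtains the limit distribution of a tapered log-periodogram estimator for linear processes, and \citet{fay} shows that its quadratic risk has the Gaussian order. This rate is optimal over a class of linear processes that contains the Gaussian ones. That argument does not tell us what is possible when the innovations have a given non-Gaussian distribution. For a parametric $f^*$ and a smooth innovation density, \citet{rob05} shows that estimating the density improves the asymptotic variance by a constant factor.

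In the Bayesian literature, rates are available for Gaussian series \citep{rcl,kr}. \citet{grazian} seeks inference on $d$ without Gaussianity, and with a common treatment of long memory and antipersistence. That paper models the errors of the log-periodogram regression by a nonparametric mixture, and it reports credible intervals shorter than the least squares confidence intervals. Its theory concerns consistency for independent regression pairs. It therefore leaves open the question that motivates the present work: how much precision can be gained by learning the unknown distribution of the process?

Here, we answer this question, at the level of the exponent, for piecewise smooth and rapidly decaying innovation densities that behave like $|y-y_0|^{\alpha-1}$ at a singular point $y_0$, with $0<\alpha<2$. These are standard models for positive or bounded shocks. Suppose that $\log f^*$ has smoothness $s>1/2$ on the whole frequency band and $\beta\ge s$ at the origin. Up to a factor $n^{o(1)}$, the minimax rate is then
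\begin{equation}
N^{-\beta/(2\beta+1)},\qquad N=n^{(2s+1)/(\alpha s+1)}.
\label{eq:N}
\end{equation}
Thus a sample of size $n$ is worth a Gaussian sample of the polynomially larger size $N$. With exponential innovations and $s=\beta=2$, the rate improves from $n^{-2/5}$ to $n^{-2/3}$, which is faster than the Gaussian \emph{parametric} rate. The density and the order $\alpha$ need not be known.

Formula \eqref{eq:N} also shows that estimating $d$ is no longer a local problem: for fixed $\beta$, the rate depends on the global smoothness $s$. Our lower bound holds for all $s>0$, and its exponent tends to the classical one as $s\to0$.

Section \ref{sec:model} introduces the model and reviews related results on irregular distributions. Section \ref{sec:meth} gives the estimator and the two theorems. Section \ref{sec:ex} evaluates the rate in examples, and Section \ref{sec:conc} discusses what remains open. The proofs are in the Supplementary Material.

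\section{Semiparametric models and irregular distributions}
\label{sec:model}

Let $\{\eps_t\}_{t\in\mathbb Z}$ be i.i.d.\ with density $g$, mean zero and variance $\sigma^2$, and let $B$ be the backward shift. Fix an integer $D\ge1$. We consider processes such that
\begin{equation}
(1-B)^{D+1}x_t=(1-B)^{D+1-d}\exp\{\theta(B)\}\,\eps_t,\qquad |d|\le D,\qquad \theta(z)=\sum_{j\ge1}\theta_jz^j,
\label{eq:model}
\end{equation}
with real $\theta_j$. For $d<1/2$ this includes the stationary process with an arbitrary mean, Wold innovations $\eps_t$, and
\[
f^*(\lambda)=\frac{\sigma^2}{2\pi}\exp\{\vartheta(\lambda)\},\qquad \vartheta(\lambda)=2\sum_{j\ge1}\theta_j\cos(j\lambda).
\]
It also includes integrated processes and polynomial trends of degree at most $D$.

For $0<s\le\beta$ and $L>0$, let $\cM_g(s,\beta,L)$ be the set of laws of such processes that satisfy two conditions.
\begin{itemize}
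\item[(G)] The H\"older norm of order $s$ of the periodic function $\vartheta$ is at most $L$. That is, the derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last one is H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.
\item[(L)] There is a polynomial $P$ of degree less than $\beta$, with coefficients bounded by $L$, such that $|\vartheta(\lambda)-P(\lambda)|\le L|\lambda|^\beta$ on $[-\pi,\pi]$.
\end{itemize}
Condition (L) is the usual assumption at the origin. For $\beta=s$ it follows from (G). An ARFIMA process with a causal and invertible ARMA part satisfies both conditions for $L$ large enough.

Fast rates under irregular densities are classical in parametric models \citep{ih}. \citet{dm} and \citet{fr} obtain them for finite autoregressions with positive or bounded innovations, and \citet{gg} exploit discrete inputs in blind deconvolution. In nonparametric regression with one-sided errors, \citet{hvk} and \citet{jmr} find the rate $n^{-\beta/(\alpha\beta+1)}$, which has the same form as \eqref{eq:N} with $s=\beta$. For linear functionals of a boundary with $\alpha=1$, \citet{rs} find the rate $N^{-1/2}$. \citet{yn} study regression of growing dimension with uniform errors.

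The nonparametric regression arguments use the fact that each observation involves the unknown function at a single point. In \eqref{eq:model}, the singularity is visible in the time domain, while $d$ is defined in the frequency domain, and an error at any frequency perturbs every residual. This affects both bounds. An estimator has to remove the whole unknown filter before it can see the singularity. A lower bound has to account for the blurring of the singularity by the part of the filter that cannot be learned.

\section{Methods}
\label{sec:meth}

Let $\cY\subset\R$ be a finite nonempty set, let $\rho(y)=\min\{1,\operatorname{dist}(y,\cY)\}$, and let $\alpha\in(0,2)$.

\medskip\noindent\textbf{Assumption 1.} On each interval of $\R\setminus\cY$, either $g$ vanishes, or it is positive and twice continuously differentiable with
\[
\rho(y)\,|(\log g)'(y)|+\rho(y)^2\,|(\log g)''(y)|\le C(1+|y|)^C .
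\]

\noindent\textbf{Assumption 2.} For every $A>0$ there is $C_A$ such that $g(y)\le C_A\,\rho(y)^{\alpha-1}(1+|y|)^{-A}$ on $\R\setminus\cY$.

\medskip\noindent\textbf{Assumption 3.} The limits $g_\pm(y_0)=\lim_{x\downarrow0}x^{1-\alpha}g(y_0\pm x)$ exist for each $y_0\in\cY$. The set $\cY_*$ of singular points is nonempty, where $y_0$ is called singular if $g_+(y_0)\ne g_-(y_0)$ when $\alpha=1$, and if $g_+(y_0)+g_-(y_0)>0$ when $\alpha\ne1$.

\medskip
The estimator uses only the differences $Y_t=(1-B)^{D+1}x_t$. Losing $D+1$ observations does not affect the rate, so we suppose that $Y_1,\dots,Y_n$ are available. In the construction and in its analysis, $d\in[-2D-1,-1]$ denotes the memory parameter of $Y$; one adds $D+1$ at the end. Then
\[
Y_t=\exp\Big\{\sum_{j\ge1}c_jB^j\Big\}\eps_t,\qquad c_j=\theta_j+d/j .
\]
We estimate the cepstral coefficients $c_j$ in a bounded number of stages. Each stage improves the residuals, which lets the next stage examine the singularity at a finer scale.

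Fix a nonnegative, nonzero $C^\infty$ function $\varphi_0$ with support in $(-1,1)$. Choose, in this order, a small $\gamma_0>0$, a small $\gamma>0$ and a large integer $q$. Let $i_{\max}$ be the largest integer $i$ with $\gamma_0+i\gamma\le1-2\gamma$. For $0\le i\le i_{\max}$ put
\[
\ell=\lfloor n^{1-\gamma}\rfloor,\qquad k_i=\lceil n^{\gamma_0+i\gamma}\rceil,\qquad K_i=k_i^{(2s+1)/(2\beta+1)},\qquad T_i=\Big\lfloor\frac n2+\frac{in}{2i_{\max}}\Big\rfloor .
\]
Stage $i$ uses $Y_1,\dots,Y_{T_i}$ to produce estimates $\tilde c_1,\dots,\tilde c_{k_i}$, and then sets
\begin{equation}
\hat d_i=\frac{\sum_j\varphi_0(4j/K_i-3)\,\tilde c_j}{\sum_j\varphi_0(4j/K_i-3)/j},\qquad
\hat\theta_i(z)=\sum_{j=1}^{k_i}\big(\tilde c_j-\hat d_i/j\big)z^j .
\label{eq:dhat}
\end{equation}
At stage $0$, let $\hat f$ be the Bartlett lag-window estimator with $\lfloor n^{1/4}\rfloor$ lags, and take
\[
\tilde c_j=\frac1{2\pi}\int_{-\pi}^{\pi}\log\max\{\hat f(\lambda),n^{-1/16}\}\cos(j\lambda)\,d\lambda .
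\]
To pass from stage $i$ to stage $i+1$, put $I=\{T_{i+1}-\ell+1,\dots,T_{i+1}\}$, $b_0=n^\gamma k_i^{-s}$ and $b=n^\gamma b_0$, and proceed as follows.
\begin{enumerate}
\item \emph{Compute residuals.} Let $r_t=(1-B)^{\hat d_i}\exp\{-\hat\theta_i(B)\}\,(Y_t\ind\{t\ge1\})$.

\item \emph{Locate the singularity.} The unobserved past leaves a smooth trend in $r_t$, so we search over curves. Let $\mathcal P$ be the set of polynomials of degree less than $q$ in $(t-T_{i+1})/\ell$ with coefficients in $n^{-q}\mathbb Z\cap[-n^q,n^q]$. Let $\hat P\in\mathcal P$ maximize
\[
\Delta(P)=\Big|\sum_{t\in I}\varphi_0'\Big(\frac{r_t-P(t)}{b_0}\Big)\Big|-\frac1{\log n}\sum_{t\in I}\ind\{|r_t-P(t)|\le b_0\}.
\]

\item \emph{Linearize.} Let $\mathcal H$ be the completion of $C_c^\infty(-1,1)$ in the norm $\|\varphi^{(q+1)}\|_{L^2}$, with functions extended by zero. Let $\hat\varphi$ be the element of $\mathcal H$ of smallest norm such that
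\begin{equation}
\frac1\ell\sum_{t\in I}\hat\varphi^{(j)}\Big(\frac{r_t-\hat P(t)}{b}\Big)=\ind\{j=1\},\qquad j=1,\dots,q-1.
\label{eq:constraints}
\end{equation}
Put $\zeta_t=b\,\hat\varphi\big((r_t-\hat P(t))/b\big)$.

\item \emph{Update.} Let $\Pi$ be the orthogonal projection of $\R^I$ onto the polynomials of degree less than $q$. With the inner product and norm of $\R^I$, take
\[
\tilde c_j=\hat\theta_{i,j}+\frac{\hat d_i}{j}+\frac{\langle(1-\Pi)\zeta,B^jr\rangle}{\|(1-\Pi)r\|^2},\qquad j=1,\dots,k_{i+1}.
\]
\end{enumerate}
Any quantity left undefined is set to zero. Finally, intersect the intervals $[\hat d_i-n^\gamma K_i^{-\beta},\,\hat d_i+n^\gamma K_i^{-\beta}]$ for $i=0,1,\dots$ for as long as the intersection is nonempty. The estimator $\hat d$ is the midpoint of the last nonempty intersection.

The third operation is the source of the gain. The constraints \eqref{eq:constraints} make the conditional mean of $\zeta_t$ almost exactly equal to the prediction error contained in $r_t$, up to a trend. The variance of $\zeta_t$ is only of order $b^{2-\alpha}$, whereas that of $r_t$ is of order one.

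Some ingredients have precedents. Correlating a nonlinear function of residuals with lagged data is familiar in blind deconvolution \citep{gr}. The constraints are a form of higher-order orthogonality, which \citet{msz} obtain from non-Gaussianity in a different model. The final selection follows \citet{lepski}.

\subsection{Minimax properties}

We return to the parameter $d$ of \eqref{eq:model}, and write
\[
\kappa=\frac{\beta}{2\beta+1}\cdot\frac{2s+1}{\alpha s+1}.
\]

\begin{theorem}
\label{th:upper}
Let $1/2<s\le\beta$ and $\delta>0$. There are constants $\gamma_0,\gamma,q$, depending only on $(s,\beta,D,\delta)$, with the following property. For every $\alpha\in(0,2)$, every $g$ satisfying Assumptions 1--3, and all $L,A>0$,
\[
\sup_{\cM_g(s,\beta,L)}\Prob\big(|\hat d-d|>n^{-\kappa+\delta}\big)=O(n^{-A}).
\]
\end{theorem}

In particular, ignorance of the density, and of the location and order of its singularity, costs nothing in the exponent. This is a consequence of the next result, in which the estimator may depend on $g$.

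\begin{theorem}
\label{th:lower}
Let $0<s\le\beta$ and $L,\delta>0$, and let $g$ satisfy Assumptions 1 and 2. Then
\[
\liminf_{n\to\infty}\ \inf_{\tilde d}\ \sup_{\cM_g(s,\beta,L)}\Prob\big(|\tilde d-d|>n^{-\kappa-\delta}\big)\ge\frac12,
\]
where the infimum is over all estimators based on $x_1,\dots,x_n$, possibly randomized. The bound remains true for the subclass of stationary, centered processes with $0\le d<1/2$.
\end{theorem}

A draw from a posterior distribution is a randomized estimator. Hence no prior and no choice of likelihood give a posterior for $d$ that contracts uniformly at rate $n^{-\kappa-\delta}$.

\begin{corollary}
\label{cor}
Let $g$ satisfy Assumptions 1--3.
\begin{enumerate}
\item[(i)] If $1/2<s\le\beta$, then $\inf_{\tilde d}\sup_{\cM_g(s,\beta,L)}\E(\tilde d-d)^2=n^{-2\kappa+o(1)}$.
\item[(ii)] If {\rm(G)} is replaced by $\sup|\vartheta|\le L$, then Theorem \ref{th:lower} holds with $\beta/(2\beta+1)$ in place of $\kappa$.
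\end{enumerate}
\end{corollary}

For (i), truncate $\hat d$ to $[-D,D]$ and combine the two theorems. For (ii), the new class contains $\cM_g(s,\beta,L)$ for every $s\in(0,\beta]$, and $\kappa\to\beta/(2\beta+1)$ as $s\to0$.

\section{Examples}
\label{sec:ex}

After centering, the exponential, uniform, half-normal and truncated normal densities satisfy Assumptions 1--3 with $\alpha=1$. The gamma and Weibull densities with shape $\alpha<2$ satisfy them with that $\alpha$. So does a beta density whose smaller shape parameter is $\alpha<2$. In each case $\cY$ consists of the finite endpoints of the support. Table \ref{tab} lists some exponents. When $s=\beta$, the exponent is $\beta/(\alpha\beta+1)$, and it exceeds $1/2$ exactly when $\beta>1/(2-\alpha)$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
 & $s=\beta=1$ & $s=1,\ \beta=2$ & $s=\beta=2$ & $s=\beta=4$\\ \hline
Classical exponent $\beta/(2\beta+1)$ & $1/3$ & $2/5$ & $2/5$ & $4/9$\\
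Gamma with shape $3/2$ & $2/5$ & $12/25$ & $1/2$ & $4/7$\\
Exponential or uniform & $1/2$ & $3/5$ & $2/3$ & $4/5$\\
$\chi^2_1$ & $2/3$ & $4/5$ & $1$ & $4/3$
\end{tabular}
\caption{The classical exponent and the minimax exponent $\kappa$ of Corollary \ref{cor}.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:conc}

Under Assumptions 1--3 and for global smoothness above $1/2$, we have determined the minimax exponent for the long memory parameter. Learning the distribution of the process can improve the rate itself. Our estimator obtains this improvement from the distribution of the innovations in the time domain, and Corollary \ref{cor} shows that a polynomial gain requires some global regularity of the spectrum.

The results have limits. The two bounds differ by a factor $n^{o(1)}$, and for $s\le1/2$ only the lower bound is proved. The Wold innovations must be independent and have all moments. The estimator uses $s$ and $\beta$, and it involves a large grid search; it establishes what is attainable, and we make no claim about its performance in small samples. It is also not a Bayesian procedure. A natural next question is whether a mixture prior on the innovation density gives a posterior for $d$ that attains the exponent $\kappa$.

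\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{Notation and tools}

For a power series $p(z)=\sum p_jz^j$, we write $\|p\|_1$ and $\|p\|_2$ for the norms of its coefficients, and $\|p\|_\infty$ for its supremum on the unit circle. Its parts of degree at most $k$ and above $k$ are $p_{\le k}$ and $p_{>k}$. The filter $p(B)$ has operator norm $\|p\|_\infty$ on square summable sequences. We fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Conditional expectation given the past up to time $t$ is $\E_t$.

An event is \emph{overwhelming} if its complement has probability $O(n^{-A})$ for every $A$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $\{|X|\le n^ca_n\}$ is overwhelming for every $c>0$. The probability bounds are uniform in $(d,\theta)$ and in deterministic indices, so they permit union bounds over polynomially many indices. Other inequalities between random quantities are understood on overwhelming events. Constants in $\lesssim$ do not depend on $n$ or $(d,\theta)$. We use the following facts.

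\begin{itemize}
\item[(T1)] By Assumption 2, $\eps_t$ has all moments. For deterministic $a$ and $A$, every $L^p$ norm of $\sum a_t\eps_t$ is then $O(\|a\|_2)$, and every $L^p$ norm of $\eps^\top A\eps-\E\,\eps^\top A\eps$ is $O(\|A\|_F)$, where $\|A\|_F$ is the Frobenius norm \citep{whittle}. The corresponding $\prec$ bounds follow.

\item[(T2)] If $X_t$ are symmetric $m\times m$ martingale differences with $\|X_t\|\le R$, then
\[
\Prob\Big(\Big\|\sum X_t\Big\|\ge x,\ \Big\|\sum\E_{t-1}X_t^2\Big\|\le V\Big)\le2m\exp\Big(-\frac{x^2}{2V+2Rx/3}\Big)
\]
\citep{tropp11}. By stopping, bounds on predictable quantities need only hold on an overwhelming event.

\item[(T3)] Keeping only the strictly lower triangular part of an $m\times m$ matrix increases its operator norm by a factor $O(\log m)$ at most \citep{kp}.

\item[(T4)] By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $k$ is at most twice its maximum on a regular grid of $8k$ points.
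\end{itemize}

\subsection*{Proof of Theorem \ref{th:upper}}

Here $d$ is the memory parameter of $Y$. Call stage $i$ \emph{accurate} if its estimates satisfy
\begin{equation}
\sum_{j\le k_i}a_j(\tilde c_j-c_j)\prec k_i^{-s-1/2}
\label{eq:accurate}
\end{equation}
for every deterministic unit vector $a$, with probability bounds uniform in $a$.

\medskip\noindent\textbf{Step 1. Consequences of accuracy.}
Jackson's theorem, applied to dyadic blocks of lags, gives $\|\theta_{>k}\|_2\lesssim k^{-s}$ and $\|\theta_{>k}\|_\infty\lesssim k^{-s}\log k$. Since $s>1/2$, it also gives $\|\theta\|_1\lesssim1$.

We have $\theta_j=(2\pi)^{-1}\int\vartheta(\lambda)\cos(j\lambda)\,d\lambda$. By (L), there is a trigonometric polynomial of bounded degree that differs from $\vartheta$ by $O(|\lambda|^\beta)$. For large $K$, the kernel $\sum_j\varphi_0(4j/K-3)\cos(j\lambda)$ is orthogonal to that polynomial. By summation by parts, the kernel is $O(K(1+K|\lambda|)^{-\beta-2})$. Hence
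\[
\sum_j\varphi_0(4j/K-3)\,\theta_j=O(K^{-\beta}).
\]
The denominator in \eqref{eq:dhat} has a positive limit. Also $K_i\le k_i$ and $K_i^{1/2}k_i^{-s-1/2}=K_i^{-\beta}$. Apply \eqref{eq:accurate} to the weights in \eqref{eq:dhat} and, with (T4), to sines and cosines. At an accurate stage we obtain
\begin{equation}
|\hat d_i-d|\prec K_i^{-\beta}\le k_i^{-s},\qquad \|\hat\theta_i-\theta\|_\infty\prec k_i^{-s}.
\label{eq:state}
\end{equation}

\medskip\noindent\textbf{Step 2. Stage $0$.}
The spectral density $f$ of $Y$ is uniformly H\"older of order $1/2$, and $f(\lambda)\gtrsim|\lambda|^{4D+2}$. By (T1), each sample autocovariance used in $\hat f$ has error $O_\prec(n^{-1/2})$. The bias of the Fej\'er mean is $O(n^{-1/8})$. Thus $\sup|\hat f-f|\prec n^{-1/8}$.

Where $f\ge2n^{-1/16}$, the estimate of $\log f$ has error $O_\prec(n^{-1/16})$. The remaining frequencies lie in an interval around zero whose length is a negative power of $n$, and there the error is $O(\log n+|\log|\lambda||)$. By Parseval's identity, $\|\tilde c-c\|_2\prec n^{-c_0}$ for some $c_0=c_0(D)\in(0,1/2)$. Stage $0$ is therefore accurate if $\gamma_0=c_0/(s+1/2)$.

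\medskip
Take $\gamma$ so small that $(s+2)\gamma\le\gamma_0(s-1/2)$ and $(2s+7)\gamma<1/2$. In Steps 3--6 we prove that stage $i+1$ is accurate whenever stage $i$ is accurate and
\begin{equation}
k_i^{\alpha s+1}\le n^{1-(2s+7)\gamma}.
\label{eq:range}
\end{equation}
Write $k=k_i$, $k'=k_{i+1}$, $\eta=k^{-s}$, $\hat d=\hat d_i$ and $\hat\theta=\hat\theta_i$. These choices give
\begin{equation}
\sqrt k\,\eta\le n^{-(s+2)\gamma},\qquad k'\lesssim n^{1-7\gamma},\qquad \ell\eta^\alpha\ge n^\gamma,\qquad b\to0.
\label{eq:sizes}
\end{equation}

\medskip\noindent\textbf{Step 3. Structure of the residuals.}
Let $m=\lfloor n^{1-\gamma/2}\rfloor$ and $J=\{T_{i+1}-2\ell+1,\dots,T_{i+1}\}$. Let $\pi(z)$ be the series $(1-z)^{\hat d-d}$ with its $j$th coefficient multiplied by $\chi(j/m)$. Define
\[
h_1=\pi\cdot\big[\exp(\theta_{\le k}-\hat\theta)\big]_{\le m},\qquad h_2=\exp(\theta_{>k}),\qquad h=h_1h_2 .
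\]
We have $\|\pi-1\|_1\lesssim|\hat d-d|\log n$ and $\|\theta_{\le k}-\hat\theta\|_1\prec\sqrt k\,\eta$. In particular $\|\hat\theta\|_1\lesssim1$. Any polynomial $p$ of degree at most $k$ satisfies
\begin{equation}
\sum_j|(\exp p)_j|\,e^{j/k}\le\exp(3\|p\|_1),
\label{eq:decay}
\end{equation}
so the error from truncating the exponential at degree $m$ is $O(e^{-m/k})$. Consequently
\begin{equation}
\|h_1\|_1\lesssim1,\qquad \|h_1-1\|_\infty+\|h_2-1\|_\infty\prec\eta .
\label{eq:h}
\end{equation}
Up to degree $m$, the series $h$ agrees with $(1-z)^{\hat d-d}\exp(\theta-\hat\theta)$. Hence $(\log h)_j=c_j-\hat\theta_j-\hat d/j$ for $1\le j\le m$. Put $h_0=(h_1-1)+(h_2-1)$. Since $\|h_0-\log h\|_\infty\prec\eta^2$,
\begin{equation}
\sum_{j=1}^{k'}\big(h_{0,j}-c_j+\hat\theta_j+\hat d/j\big)^2\prec\eta^4 .
\label{eq:log}
\end{equation}

We now compare $r$ with $h(B)\eps$. In this paragraph the exponent $C$ depends only on $D$. The sequence $(1-B)^qr$ is the absolutely summable filter $(1-z)^{q+\hat d}\exp(-\hat\theta)$ applied to $Y_t\ind\{t\ge1\}$. By \eqref{eq:decay}, its coefficients at lags $j\ge n/2$ are $O(j^{C-q})$. For $t\in J$, removing the indicator thus changes the output by $O_\prec(n^{C-q})$. The result is the filter
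\[
(1-z)^{q+\hat d-d}\exp(\theta_{\le k}-\hat\theta)\,h_2
\]
applied to $\eps$. By the Leibniz rule for differences, $(1-z)^{q+\hat d-d}-(1-z)^q\pi(z)$ has coefficients $O(j^{-q})\ind\{j>m\}$. Therefore
\[
(1-B)^q\{r-h(B)\eps\}_t\prec n^Cm^{-q},\qquad t\in J.
\]
Let $P_0$ be the polynomial of degree less than $q$ that interpolates $r-h(B)\eps$ at the first $q$ points of $J$. It is determined before $I$ begins. Summing $q$ times gives
\begin{equation}
r_t=h(B)\eps_t+P_0(t)+O_\prec\big(n^C(\ell/m)^q\big),\qquad t\in J .
\label{eq:r0}
\end{equation}
Since $r_t\prec n^C$, the coefficients of $P_0$ in the variable $(t-T_{i+1})/\ell$ are $O_\prec(n^C)$. Choose $q$ so large that the remainder in \eqref{eq:r0} is $O_\prec(n^{-2s-1})$, and that $q>\max\{C,s,1/\gamma\}+2$.

Put $u=h_0(B)\eps$, and define $R_t$ by $r_t=\eps_t+u_t+R_t+P_0(t)$. Apart from the remainder in \eqref{eq:r0}, we have $R=(h_1-1)(B)(h_2-1)(B)\eps$. The filter $h_2$ is deterministic. The filter $h_1$ is determined at time $T_i$ and has degree at most $3m=o(T_{i+1}-T_i)$, so on $J$ it acts only on innovations after $T_i$. We can therefore apply (T1) to each of the two parts of $u$, conditioning on the past at $T_i$ for the first. With \eqref{eq:h}, this gives
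\begin{equation}
\max_{t\in J}\,(|u_t|+|R_t|)\prec\eta,\qquad \Big(\sum_{t\in J}R_t^2\Big)^{1/2}\prec\eta^2\sqrt n .
\label{eq:uR}
\end{equation}
For $R$, the first bound uses $\|h_1\|_1\lesssim1$ and the second uses $\|h_1-1\|_\infty\prec\eta$.

\medskip\noindent\textbf{Step 4. The selected curve follows a singular point.}
We show that there is a constant $C_1$ such that, on an overwhelming event, $P=\hat P$ satisfies
\begin{equation}
\max_{t\in I}|P(t)-P_0(t)-y_0|\le C_1b_0\quad\text{for some }y_0\in\cY_* .
\label{eq:curve}
\end{equation}
For $y_0\in\cY$, let $\nu(x)=g_\pm(y_0)|x|^{\alpha-1}$ for $\pm x>0$. By dominated convergence,
\begin{equation}
v^{1-\alpha}g(y_0+v\,\cdot)\longrightarrow\nu\quad\text{in }L^1_{\rm loc}\text{ as }v\downarrow0 .
\label{eq:nu}
\end{equation}
Let $\Psi(y)=\E\varphi_0'((\eps_1-y)/b_0)$. Assumptions 1 and 2 give $|g'|\lesssim\rho^{\alpha-2}$. Integrating by parts when $\rho(y)>2b_0$, and using Assumption 2 otherwise, we get
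\[
|\Psi(y)|\lesssim b_0^\alpha\,(1+\rho(y)/b_0)^{\alpha-2}.
\]
If $y_0\notin\cY_*$, then $\nu$ is constant, so $\Psi=o(b_0^\alpha)$ within any fixed multiple of $b_0$ from $y_0$. Thus for every $c>0$ there is $C$ such that, for large $n$,
\begin{equation}
|\Psi(y)|\le cb_0^\alpha\quad\text{whenever }\operatorname{dist}(y,\cY_*)\ge Cb_0 .
\label{eq:Psi}
\end{equation}

For $P\in\mathcal P$, write $r_t-P(t)=\eps_t-y_t$, where $y_t=P(t)-P_0(t)-u_t-R_t$ is predictable. Let $Q_P=\sum_{t\in I}\E_{t-1}\ind\{|\eps_t-y_t|\le b_0\}$. Apply (T2) with a union bound over $\mathcal P$ and over dyadic values of $Q_P$. Both sums in $\Delta(P)$ are then within $n^{\gamma/4}(Q_P^{1/2}+1)$ of their compensators. The penalty absorbs the term in $Q_P^{1/2}$, so by \eqref{eq:sizes},
\begin{equation}
\Delta(P)\le\sum_{t\in I}|\Psi(y_t)|+o(\ell b_0^\alpha)\quad\text{uniformly in }P\in\mathcal P .
\label{eq:Delta}
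\end{equation}

Now fix $y_0\in\cY_*$. The function $x_0\mapsto\int\varphi_0(x-x_0)\nu(x)\,dx$ is not constant. Indeed, for $\alpha<1$ it is positive somewhere and vanishes at infinity, for $\alpha=1$ it has different limits at $\pm\infty$, and for $\alpha>1$ it is unbounded. Choose $x_0$ where its derivative is nonzero, and choose $P\in\mathcal P$ within $o(b_0)$ of $P_0+y_0+x_0b_0$ on $I$. For this $P$, \eqref{eq:uR} and \eqref{eq:nu} give $|\sum_t\Psi(y_t)|\gtrsim\ell b_0^\alpha$ and $Q_P\lesssim\ell b_0^\alpha$. Hence $\Delta(\hat P)\ge\Delta(P)\gtrsim\ell b_0^\alpha$.

Combine this with \eqref{eq:Psi}, \eqref{eq:Delta} and $\sup|\Psi|\lesssim b_0^\alpha$. For $P=\hat P$, a fixed positive proportion of the $y_t$ must lie within $Cb_0$ of a single point $y_0\in\cY_*$. At these times the polynomial $\hat P-P_0-y_0$ is $O(b_0)$. We can select $q$ of them with mutual distances $\gtrsim\ell$, and Lagrange interpolation gives \eqref{eq:curve}.

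\medskip\noindent\textbf{Step 5. Linearization.}
Put $Q=\ell b^\alpha\ge n^\gamma$ and $\varsigma=b/\sqrt Q$. Whether a pair $(P,y_0)$ satisfies \eqref{eq:curve} is determined before $I$ begins. For every such pair,
\[
r_t-P(t)=\eps_t-y_0+U_t,\qquad U_t=u_t+R_t+P_0(t)-P(t)+y_0,
\]
where $U_t$ is predictable and $|U_t|\lesssim n^{-\gamma}b$. For a function $F$, define $\bar F(U)=\int F((y-y_0+U)/b)\,g(y)\,dy$. For any given predictable sequence with $\max_t|Z_t|\prec1$, we claim that
\begin{equation}
\sup\Big|\sum_{t\in I}\Big\{F\Big(\frac{r_t-P(t)}b\Big)-\bar F(U_t)\Big\}Z_t\Big|\prec\sqrt Q .
\label{eq:mart}
\end{equation}
The supremum is over these pairs and over all $1$-Lipschitz $F$ that vanish outside $(-1,1)$. If $F$ is instead the indicator of $(j/n,1)$ with $|j|\le n$, the bound follows from (T2), because $\Prob(|\eps_1-y_0|\le2b)\lesssim b^\alpha$. There are polynomially many pairs and indicators. Each admissible $F$ is within $O(1/n)$ of a combination of these indicators whose coefficients have absolute sum at most $2$. This proves \eqref{eq:mart}. By its uniformity, we may use it with the data-dependent $\hat P$ and $\hat\varphi$.

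For $\varphi\in\mathcal H$, the derivatives up to order $q$ are bounded by $C\|\varphi\|_{\mathcal H}$. Let $\cL_j(\varphi)=\overline{\varphi^{(j)}}(0)$. For $0\le j<q$, Taylor's formula gives
\begin{equation}
\overline{\varphi^{(j)}}(U_t)=\sum_{j'=j}^{q-1}\cL_{j'}(\varphi)\frac{(U_t/b)^{j'-j}}{(j'-j)!}+O\big(b^\alpha n^{-\gamma(q-j)}\|\varphi\|_{\mathcal H}\big).
\label{eq:taylor}
\end{equation}
Let $\hat\cL_j$ be the empirical functional on the left of \eqref{eq:constraints}. By \eqref{eq:nu}, \eqref{eq:mart} and \eqref{eq:taylor}, the functional $b^{-\alpha}\hat\cL_j$ is within $o(1)$, in the dual norm of $\mathcal H$, of
\[
\varphi\mapsto\int\varphi^{(j)}\nu,\qquad j=1,\dots,q-1 .
\]
These limits are linearly independent. Otherwise $\nu$ would be a distributional solution on $(-1,1)$ of a nontrivial linear differential equation with constant coefficients. It would then be smooth at the origin, which is false for $y_0\in\cY_*$. The Gram matrix of the $b^{-\alpha}\hat\cL_j$ therefore has a bounded inverse. Hence $\hat\varphi$ exists and $\|\hat\varphi\|_{\mathcal H}\lesssim b^{-\alpha}$.

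Average \eqref{eq:taylor} over $t\in I$, and use \eqref{eq:constraints} and \eqref{eq:mart}. For $1\le j<q$,
\[
\ind\{j=1\}=\cL_j(\hat\varphi)+\sum_{j<j'<q}O(n^{-\gamma(j'-j)})\,\cL_{j'}(\hat\varphi)+O_\prec\big(Q^{-1/2}+n^{-\gamma(q-j)}\big).
\]
Downward induction on $j$ gives $\cL_j(\hat\varphi)-\ind\{j=1\}\prec Q^{-1/2}+n^{-\gamma(q-j)}$. Insert this into \eqref{eq:taylor} with $j=0$. Since $n^{-\gamma q}\le Q^{-1/2}$, we obtain $b\,\overline{\hat\varphi}(U_t)=b\,\cL_0(\hat\varphi)+U_t+O_\prec(\varsigma)$. Therefore
\begin{equation}
\zeta_t=(\text{a polynomial of degree}<q)+u_t+M_t+R'_t,\qquad \|R'\|\prec\eta^2\sqrt n+\varsigma\sqrt\ell,
\label{eq:zeta}
\end{equation}
where $M_t=\zeta_t-b\,\overline{\hat\varphi}(U_t)$. By \eqref{eq:mart}, for any given predictable $Z$ with $\max_t|Z_t|\prec1$,
\begin{equation}
\langle M,Z\rangle\prec b^{1-\alpha}\sqrt Q=\ell\varsigma .
\label{eq:M}
\end{equation}

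\medskip\noindent\textbf{Step 6. The update.}
Fix a unit vector $a\in\R^{k'}$, and put
\[
Z_t=\sum_{j=1}^{k'}a_j\eps_{t-j},\qquad Z'_t=\sum_{j=1}^{k'}a_j\{r_{t-j}-P_0(t-j)\}.
\]
On $I$ the sequence $Z'$ is predictable, and $\max|Z'_t|\prec1+\sqrt{k'}\,\eta\lesssim1$ by \eqref{eq:sizes} and \eqref{eq:uR}. Apart from the remainder in \eqref{eq:r0},
\[
Z'-Z=(h_1-1)(B)Z+h_1(B)(h_2-1)(B)Z.
\]
By (T1) and \eqref{eq:h}, it follows that $\|Z'-Z\|\prec\eta\sqrt n$.

Polynomials are annihilated by $1-\Pi$, so \eqref{eq:zeta} gives
\begin{align*}
\sum_ja_j\langle(1-\Pi)\zeta,B^jr\rangle
&=\langle u,Z\rangle+\langle u,Z'-Z\rangle+\langle M,Z'\rangle\\
&\quad-\langle\Pi(u+M),Z'\rangle+\langle(1-\Pi)R',Z'\rangle .
\end{align*}
We treat the five terms in order.
\begin{itemize}
\item The first is a sum of two quadratic forms in $\eps$, corresponding to $h_1-1$ and $h_2-1$. Each has Frobenius norm $O_\prec(\eta\sqrt\ell)$. By (T1), used as in Step 3, the term equals $\ell\sigma^2\sum_ja_jh_{0,j}+O_\prec(\eta\sqrt\ell)$.
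\item The second is $O_\prec(\eta^2n)$ by the Cauchy--Schwarz inequality.
\item The third is $O_\prec(\ell\varsigma)$ by \eqref{eq:M}.
\item The range of $\Pi$ has an orthonormal basis of $q$ vectors with entries $O(\ell^{-1/2})$. Thus $\|\Pi u\|\prec\eta$ by (T1), and $\|\Pi M\|\prec\varsigma\sqrt\ell$ by \eqref{eq:M}. The fourth term is $O_\prec(\eta\sqrt\ell+\ell\varsigma)$.
\item The fifth is $O_\prec(\eta^2n+\ell\varsigma)$ by \eqref{eq:zeta}.
\end{itemize}
Moreover, $\|(1-\Pi)r\|^2=\ell\sigma^2\{1+O_\prec(\ell^{-1/2}+\eta)\}$, $\sum_ja_jh_{0,j}\prec\eta$, and $\eta/\sqrt\ell\le\varsigma$. With \eqref{eq:log}, the new estimates satisfy
\[
\sum_{j\le k'}a_j(\tilde c_j-c_j)\prec\varsigma+n^\gamma\eta^2 .
\]
By \eqref{eq:range} and \eqref{eq:sizes},
\[
\varsigma\le n^{3\gamma}\eta\,(k^{\alpha s}/n)^{1/2}\le n^{-(s+1/2)\gamma}k^{-s-1/2},\qquad n^\gamma\eta^2\le n^{-(s+1)\gamma}k^{-s-1/2}.
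\]
Both are $O(k'^{\,-s-1/2})$. Hence stage $i+1$ is accurate.

\medskip\noindent\textbf{Step 7. Selection.}
Let $i_*$ be the first index at which \eqref{eq:range} fails. It exists because $k_{i_{\max}}\ge n^{1-3\gamma}$. Stages $0,\dots,i_*$ are accurate, and their number is bounded. By \eqref{eq:state}, on an overwhelming event their intervals all contain $d$. The final estimator then lies in the interval of index $i_*$, so its error is at most
\[
2n^\gamma K_{i_*}^{-\beta}\le2n^{\gamma-\kappa\{1-(2s+7)\gamma\}}.
\]
Since $\kappa\le s+1/2$ for every $\alpha$, a choice of $\gamma$ depending only on $(s,D,\delta)$ makes this smaller than $n^{-\kappa+\delta}$ for large $n$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:lower}}

We compare two values of $d$ under a common random short memory filter. Only a few innovations fall close to $\cY$. We cancel the effect of changing $d$ on all of these by a data-dependent translation of the random filter. The notation below is local to this proof.

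Fix a small $\gamma\in(0,\delta/4)$ and a large integer $p>\beta+2$. Put
\begin{gather*}
k=\lceil n^{1/(\alpha s+1)}\rceil,\qquad K=k^{(2s+1)/(2\beta+1)},\qquad \mu=\lceil n^{\gamma/(2\beta+1)}\rceil,\\
\eta=n^{-\gamma}k^{-s},\qquad \tau=\eta/\sqrt k,\qquad d_1=n^{-3\gamma}K^{-\beta}.
\end{gather*}
We take $\gamma$ so small that $n^{2\gamma}\le k$. Then $K,\mu\le k$, and
\begin{equation}
n\eta^\alpha\le kn^{-\alpha\gamma},\qquad d_1K^{-1/2}=n^{-2\gamma}\tau,\qquad d_1\asymp n^{-\kappa-3\gamma}.
\label{eq:lsizes}
\end{equation}

\medskip\noindent\textbf{Step 1. The two hypotheses.}
Define
\begin{gather*}
\Lambda(z)=\sum_{j\ge1}\chi(j/K)\frac{z^j}j,\qquad \psi(z)=(1-z)^{-d_1}e^{-d_1\Lambda(z)},\qquad a=1-\frac1\psi,\\
H(z)=\Big(1-\frac1\mu\sum_{j=1}^\mu z^j\Big)^p,\qquad w(z)=\sum_{j=1}^kw_jz^j .
\end{gather*}
The coefficients of $\log\psi$ lie in $[0,d_1/j]$ and vanish for $j\le K$. Comparison with $(1-z)^{-2d_1}$ gives
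\begin{equation}
|a_j|\le\psi_j\le(\psi^2)_j\lesssim d_1j^{2d_1-1}\ind\{j>K\},\qquad j\ge1 .
\label{eq:psi}
\end{equation}
Also $\|a\|_1<\infty$, $\|H\|_1\le2^p$ and $\|H-1\|_2\lesssim\mu^{-1/2}$.

Let $w_1,\dots,w_k$ be i.i.d.\ $N(0,\tau^2)$, independent of the innovations. By (T4), the event $\mathcal W=\{\|w\|_\infty\le\eta\log n\}$ is overwhelming. For $w\in\mathcal W$ and $\iota\in\{0,1\}$, put $F=\psi^\iota Hw$ and define the stationary process
\[
x^*=\frac{\psi^\iota}{1-F}(B)\,\eps,\qquad\text{so that}\qquad(1-\iota a-Hw)(B)\,x^*=\eps .
\]
Its parameters are $d=\iota d_1$ and $\theta=-\iota d_1\Lambda-\log(1-F)$.

We check that it belongs to the model. The $j$th derivative of $H(e^{i\lambda})$ is $O(\mu^j\min\{1,(\mu|\lambda|)^{p-j}\})$ for $j\le p$. That of $(1-e^{i\lambda})^{-d_1}$ is $O(|\lambda|^{-j-d_1})$, and $\mu^{d_1}\lesssim1$. Using Bernstein's inequality for $\Lambda$ and $w$, we find that $\psi^\iota H$ and $F$ are $C^{p-1}$ on the circle, with
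\begin{equation}
\|(\psi^\iota H)^{(j)}\|_\infty\lesssim k^j,\qquad\|F^{(j)}\|_\infty\lesssim k^j\eta\log n,\qquad 0\le j<p .
\label{eq:F}
\end{equation}
In particular $\|F\|_\infty\to0$, so $x^*$ is well defined. By interpolation, $\log(1-F)$ has H\"older norm of order $s$ at most $Ck^s\eta\log n=o(1)$. Near the origin and elsewhere,
\[
|\log(1-F(e^{i\lambda}))|\lesssim\eta\log n\cdot\min\{1,(\mu|\lambda|)^{p-1}\}\le\eta\log n\cdot\mu^\beta|\lambda|^\beta=o(1)\,|\lambda|^\beta .
\]
Finally, the H\"older norm of order $\beta$ of $d_1\Lambda$ is $O(d_1\sum_{j\le2K}j^{\beta-1})=O(n^{-3\gamma})$. So (G) and (L) hold for large $n$.

By stationarity we may take the observations to be those at times $n+1,\dots,2n$. It suffices to prove that their laws under $\iota=0$ and $\iota=1$, averaged over $w\in\mathcal W$, have total variation distance tending to zero. Indeed, the two error probabilities of every test then have sum at least $1-o(1)$, while $d_1/2>n^{-\kappa-\delta}$ for large $n$.

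\medskip\noindent\textbf{Step 2. Reduction to a common past.}
For $\iota\in\{-1,0,1\}$ and any $w\in\R^k$, define an auxiliary process by $x_t=\psi(B)\eps_t$ for $t\le0$, and by
\begin{equation}
x_t=\eps_t+\iota v_t+M_t^\top w,\qquad v_t=a(B)x_t,\qquad M_{tj}=\sum_{0\le i<t}H_i\,x_{t-i-j},
\label{eq:aux}
\end{equation}
for $1\le t\le2n$ and $1\le j\le k$. The past does not depend on $(\iota,w)$. The quantities $v_t$ and $M_t$ are fixed functions of the earlier values of $x$.

Let $\iota\in\{0,1\}$ and $w\in\mathcal W$. We show that $x$ can replace $x^*$ at the observed times. Put $U_t=w(B)x^*_t-\ind\{t\ge1\}\,w(B)x_t$. Then
\begin{equation}
x^*_t-x_t=(\psi^\iota H)(B)\,U_t,\qquad 1\le t\le2n .
\label{eq:diff}
\end{equation}
For $\iota=0$ this is the difference of the two recursions. For $\iota=1$ the identity holds at $t\le0$ by the definition of $x^*$, and it extends by induction because $1-a(B)$ maps both sides to $H(B)U$.

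For $t>k$, \eqref{eq:diff} gives $U_t=F(B)U_t$. Hence $R=(1-F)(B)U$ vanishes after time $k$, and
\[
x^*_t-x_t=\frac{\psi^\iota H}{1-F}(B)\,R_t,\qquad 1\le t\le 2n .
\]
On $\{1,\dots,k\}$, the part of the recursion \eqref{eq:aux} that acts on $x_1,\dots,x_k$ has operator norm at most $\sum_{j\le k}|a_j|+2^p\|w\|_\infty=o(1)$. Together with $\|w\|_1+\|F\|_1\lesssim k$, this gives $\sup_t\|R_t\|_{L^2}\lesssim n^C$ with an absolute exponent $C$. By \eqref{eq:F}, the $j$th coefficient of $\psi^\iota H/(1-F)$ is $O((k/j)^{p-1})$. The ratio $k/n$ is of the order of a negative power of $n$. For any prescribed $A$, we can therefore choose $p$ so that
\[
\|x_t^*-x_t\|_{L^2}\lesssim n^{-A},\qquad n<t\le2n .
\]
These differences depend only on the innovations up to time $k$.

Condition on the innovations up to time $n$. The observed part of $x^*$ is an affine function of $(\eps_{n+1},\dots,\eps_{2n})$, and the inverse of its linear part has norm at most $\|1-\iota a-Hw\|_\infty\lesssim1$. The observed part of $x$ is the same function of shifted innovations. The shifts are fixed by the conditioning, and have $L^2$ norm $O(n^{1/2-A})$. Assumptions 1 and 2 give
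\[
\int|g(y+u)-g(y)|\,dy\lesssim|u|^\alpha+|u|\int_{\rho>|u|}|g'|\lesssim|u|^{\alpha/2}
\]
for small $u$, and hence the last bound holds for all $u$. The total variation distance between the two observed vectors is thus $O(n^{1+(1/2-A)\alpha/2})$. For large $A$ it tends to zero, uniformly over $w\in\mathcal W$.

It remains to compare the auxiliary processes for $\iota=0$ and $\iota=1$, with $w$ Gaussian.

\medskip\noindent\textbf{Step 3. Marking the innovations near $\cY$.}
Split the density as $g=g_0+g_1$, where
\[
g_0(y)=g(y)\exp\Big\{-\sum_{y_0\in\cY}\frac{\eta^2}{(y-y_0)^2}\Big\}.
\]
Independently for each $t\in\{1,\dots,2n\}$, include $t$ in a set $S$ with probability $g_1(\eps_t)/g(\eps_t)$, and add these marks to the filtration. Put $\Omega_t=(\rho(\eps_t)+\eta)^{-2}$. Since $\alpha<2$, Assumption 2 gives
\[
\Prob(t\in S)\lesssim\eta^\alpha,\qquad \E\Omega_t\lesssim\eta^{\alpha-2},\qquad \Omega_t\le\eta^{-2}.
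\]
In particular $|S|\prec kn^{-\alpha\gamma}$.

We need one consequence of (T2). Let $y_t$ be predictable vectors of dimension at most $2n$, with $\|\sum_ty_ty_t^\top\|\prec V_1$ and $\max_t\|y_t\|^2\prec V_2$. Let $W_t\in[0,W^*]$ be independent of the past, with mean $\bar W$. Then
\begin{equation}
\Big\|\sum_tW_t\,y_ty_t^\top\Big\|\prec\bar WV_1+W^*V_2 .
\label{eq:chernoff}
\end{equation}
Indeed, the differences $(W_t-\bar W)y_ty_t^\top$ have norm $O_\prec(W^*V_2)$ and predictable variation $O_\prec(W^*V_2\bar WV_1)$.

\medskip\noindent\textbf{Step 4. The marked rows are well conditioned.}
In this step $\iota=0$ and $w\in\mathcal W$ is fixed. Let $M$ be the $2n\times k$ matrix with rows $M_t^\top$, and let $M_S$ consist of the rows in $S$. We prove that, on an overwhelming event,
\begin{equation}
M_SM_S^\top\succeq\tfrac12\,k\sigma^2\,\mathrm{Id}.
\label{eq:cond}
\end{equation}
This is a sequential analogue of the conditioning of random subdictionaries \citep{tropp08}; here the matrix depends on the marks.

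The linear map from $\eps$ to $(x_t)_{-k<t\le2n}$ differs from the coordinate restriction by an operator of norm $O((d_1+\eta)\log n)=O(n^{-\gamma})$. For $t\le0$ this follows from \eqref{eq:psi}, by using the absolute sum of the coefficients at lags up to $n$ and the Frobenius norm at larger lags. For $t\ge1$ it follows from \eqref{eq:aux} and $\|H\|_1\|w\|_\infty\lesssim\eta\log n$.

Let $\mathbf H$ be the lower triangular Toeplitz matrix of $H$, of order $2n$, and put $\Gamma=MM^\top$. We record three consequences.
\begin{itemize}
\item We have $M=\mathbf H\,(x_{t-j})_{t,j}$. By (T1) and (T4), $\|M\|\lesssim\sup_\lambda|\sum_{-k<t\le2n}x_te^{it\lambda}|\prec\sqrt n$.
\item Each $M_t$ is the image of $\eps$ under an operator of bounded norm and rank at most $k$. By (T1), $\Gamma_{tt'}-\E\Gamma_{tt'}\prec\sqrt k$.
\item Each column of $M$ has covariance matrix $\sigma^2\mathbf H\mathbf H^\top+O(n^{-\gamma})$ in operator norm. The rows of $\mathbf H\mathbf H^\top-\mathrm{Id}$ have Euclidean norm $O(\mu^{-1/2})$. Hence the rows of $\E\Gamma-k\sigma^2\mathrm{Id}$ have Euclidean norm $O(k\mu^{-1/2})$.
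\end{itemize}
In particular $\|M_t\|^2=k\sigma^2(1+o(1))$ for all $t$. Applying \eqref{eq:chernoff} with $W_t=\ind\{t\in S\}$ and $y_t=M_t$ gives $\|M_S\|^2\prec n\eta^\alpha+k\lesssim k$.

Next take the predictable vectors $y_t=(\Gamma_{tt'}\ind\{t'\in S,\ t'<t\})_{t'}$. They satisfy $\|y_t\|^2\prec k|S|+k^2/\mu$. They are the rows of the strictly lower triangular part of a matrix of norm at most $\|M\|\,\|M_S\|$. By (T3), $\|\sum_ty_ty_t^\top\|\prec nk$. A second application of \eqref{eq:chernoff} gives
\[
\Big\|\sum_{t\in S}y_ty_t^\top\Big\|\prec\eta^\alpha nk+k^2n^{-\alpha\gamma}+k^2/\mu\lesssim k^2\big(n^{-\alpha\gamma}+\mu^{-1}\big).
\]
The left side is the squared norm of the strictly lower triangular part of $M_SM_S^\top$. So the off-diagonal part of that matrix has norm $o(k)$, and \eqref{eq:cond} follows.

\medskip\noindent\textbf{Step 5. The translation.}
Define
\[
\omega=M_S^\top(M_SM_S^\top)^{-1}v_S,\qquad \xi_t=v_t-M_t^\top\omega,
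\]
with $\omega=0$ if $S$ is empty or the inverse does not exist. The vector $\omega$ is a function of $(x,S)$ alone. When the inverse exists, $\xi_t=0$ for all $t\in S$.

We bound these quantities under $\iota=0$. Given $w\in\mathcal W$, the variable $v_t$ is a linear form in $\eps$. Its part $\sum_{j<t}a_jx_{t-j}$ has coefficient norm $O(\|a\|_2)$ by Step 4. The coefficients of its remaining part are dominated by those of $\psi^2-1$. By \eqref{eq:psi} and \eqref{eq:lsizes}, $v_t\prec d_1K^{-1/2}=n^{-2\gamma}\tau$. With \eqref{eq:cond} and $|S|\prec k$, this yields
\begin{equation}
\|\omega\|\prec n^{-2\gamma}\tau,\qquad \max_t|\xi_t|\prec n^{-2\gamma}\tau\sqrt k=n^{-2\gamma}\eta .
\label{eq:omega}
\end{equation}
Apply \eqref{eq:chernoff} with $W_t=\Omega_t$, once to $y_t=M_t$ and once to $y_t=v_t$. Since $k\eta^{-2}=\tau^{-2}$,
\begin{equation}
\sum_t\Omega_t\xi_t^2\prec n^{-4\gamma}\tau^2\big(n\eta^{\alpha-2}+k\eta^{-2}\big)\lesssim n^{-4\gamma}.
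\label{eq:cost}
\end{equation}

\medskip\noindent\textbf{Step 6. Comparison of the mixtures.}
Let $\phi_\tau$ be the density of $w$. Given the common past, the joint density of $w$, $(x_1,\dots,x_{2n})$ and $S$ under \eqref{eq:aux} is
\[
p_\iota(w,x,S)=\phi_\tau(w)\prod_{t\in S}g_1(x_t-\iota v_t-M_t^\top w)\prod_{t\notin S}g_0(x_t-\iota v_t-M_t^\top w).
\]
Put $q_\iota(w,x,S)=p_\iota(w-\iota\omega,x,S)$. Since $\omega$ does not depend on $w$, this is a probability density with the same $(x,S)$-marginal as $p_\iota$. It therefore suffices to show that $q_1$ and $p_0$ are close in total variation.

Work under $p_0$, where $\eps_t=x_t-M_t^\top w$, and let $\mathcal R_\iota=q_\iota/p_0$. On the event \eqref{eq:cond} the factors with $t\in S$ cancel exactly, so
\[
\mathcal R_1\mathcal R_{-1}=\exp\Big(-\frac{\|\omega\|^2}{\tau^2}\Big)\prod_{t\notin S}\frac{g_0(\eps_t-\xi_t)\,g_0(\eps_t+\xi_t)}{g_0(\eps_t)^2}.
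\]
Using both signs removes the terms linear in $\xi_t$, which would be difficult to control because $\xi_t$ depends on the whole sample.

If $\rho(y)<\eta/\log n$, then $g_0(y)\le g(y)\exp(-\log^2n)$. On an overwhelming event, every $t\notin S$ thus has $\rho(\eps_t)\ge\eta/\log n$. By \eqref{eq:omega}, $|\xi_t|\le\rho(\eps_t)/2$ for these $t$. Between $\eps_t-|\xi_t|$ and $\eps_t+|\xi_t|$, the function $g_0$ is then positive, and Assumption 1 gives
\[
|(\log g_0)''|\lesssim(1+|\eps_t|)^C\rho(\eps_t)^{-2}+\eta^2\rho(\eps_t)^{-4}=O_\prec(1)\,\Omega_t .
\]
By \eqref{eq:omega} and \eqref{eq:cost}, $\log(\mathcal R_1\mathcal R_{-1})\prec n^{-4\gamma}$. In particular $\mathcal R_1\mathcal R_{-1}\to1$ in probability.

Since $\E\mathcal R_{\pm1}\le1$, Fatou's lemma gives
\[
\limsup_n\E\big(\sqrt{\mathcal R_1}-\sqrt{\mathcal R_{-1}}\big)^2\le2-2\liminf_n\E\sqrt{\mathcal R_1\mathcal R_{-1}}\le0 .
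\]
It follows that $\mathcal R_1\to1$ in probability. The total variation distance between $q_1$ and $p_0$, averaged over the past, equals $\E(1-\mathcal R_1)_+$ and so tends to zero. Together with Steps 1 and 2, this proves the theorem. \hfill$\square$

\end{document}
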